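# The Asymptotically Optimal Order of Uncoupled Algorithms for Smooth, Strongly Monotone Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nash equilibrium problems with $N$ players and $n$ variables in which, in each round, every player chooses its own variables and observes only its own partial gradient. Observations are exact, rounds are synchronized, and the dimensions are known. For unconstrained strongly monotone games with a bounded Lipschitz Jacobian, we determine the asymptotic number of rounds in which the best deterministic method doubles the number of correct digits. This number lies between $N$ and $N+O(n/\log n)$, and it is of order $N+n/\log n$. For players of bounded dimension, the optimal R-order is therefore $2^{(1+o(1))/N}$ as $N\to\infty$. The upper bound extends to polyhedral strategy sets. The method that attains it converges globally, but it encodes data in the actions and is of theoretical interest only. We also give a simple Jacobi-type trust region method that uses neither such encoding nor a merit function. Without monotonicity, it converges globally, and quadratically every $2n$ rounds, on unconstrained games whose Jacobian is bounded and Lipschitz and has a bounded inverse.

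**Keywords:** Nash equilibrium, trust region, uncoupled dynamics, order of convergence, lower bound

**AMS Subject Classification:** 65K05, 65H10, 91A26

## 1 Introduction

In a Nash equilibrium problem, each of $N\ge2$ players chooses a vector $x_v\in\mathbb R^{n_v}$ to minimize a function $u_v(x)$ of all $n=\sum_v n_v$ variables. Put

$$F_v(x)=\frac{\partial u_v(x)}{\partial x_v},\qquad F=(F_1,\dots,F_N),$$

and let $J$ be the Jacobian of $F$. A zero of $F$ is a stationary point. It is an equilibrium if each $u_v$ is convex in $x_v$. Except in Corollary 4.1, there are no constraints. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.1.** *$F$ is continuously differentiable, and there is $L\ge1$ such that, for all $x,y\in\mathbb R^n$,*

$$\|J(x)\|\le L,\qquad \|J(x)^{-1}\|\le L,\qquad \|J(x)-J(y)\|\le L\|x-y\|.$$

By Hadamard's theorem [11, 5.3.10], a continuously differentiable map with a uniformly bounded inverse Jacobian is a homeomorphism of $\mathbb R^n$. Thus $F$ has exactly one zero $x^*$, and $\|x-x^*\|\le L\|F(x)\|$. Write $J^*=J(x^*)$. A set of players used as a subscript stands for their variables.

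**Assumption 1.2.** *The submatrix $J^*_{RR}$ is nonsingular for every nonempty set $R$ of players.*

If $J$ is bounded and Lipschitz, both assumptions hold when $F$ is strongly monotone. More generally, they hold when $GJ(x)$ is uniformly positive definite for a block diagonal positive definite matrix $G$.

Under a condition of this last kind, Yuan [20] proved global convergence of a Jacobi-type trust region method. Each player minimizes a model of its own function, and a common merit function controls the radii. The abstract of [20] also announces superlinear convergence, although the version used here proves only the global result. This raises the question of how fast a method can be if every player works with its own function alone.

Gradient play converges linearly in smooth strongly monotone games, by an argument that goes back to Rosen [12]. Newton-type methods use shared information. Bueno, Haeser and Kolossoski [3] solve a joint system containing the mixed second derivatives. Latafat, Tatarenko and Bemporad [8] use joint quasi-Newton directions and a line search on a common gap function. In consensus optimization, Zhang, You and Başar [21] obtain quadratic convergence by flooding gradients and Hessians through a given network. Without shared information, broad classes of dynamics fail even to converge in general games [7, 17]. We know of no earlier determination of the best order in the following model.

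In round $t=0,1,\dots$, player $v$ chooses $x_v(t)$ and then reads $F_v(x(t))$. We call a method *uncoupled* if $x_v(t)$ is a function of $t$, of $x_v(0)$ and of the earlier readings of player $v$. This function may depend on $v$ and on $n_1,\dots,n_N$, but not on the game. Arithmetic is exact. The *order* of a run is its R-order

$$\liminf_{t\to\infty}\Big(\log^+\frac1{\|x(t)-x^*\|}\Big)^{1/t},$$

in which every played point counts.

Let $\tau^*=\tau^*(n_1,\dots,n_N)$ be the infimum of the numbers $\tau>0$ for which a single uncoupled method has order at least $2^{1/\tau}$, from every starting point, in every game satisfying Assumptions 1.1 and 1.2. Thus $\tau^*$ is the least asymptotic number of rounds per doubling of the correct digits.

**Theorem 1.1.** *There is an absolute constant $C$ such that*

$$\max\Big\{N,\ \frac{\lfloor n/2\rfloor}{\log_2n}\Big\}\ \le\ \tau^*\ \le\ \min\Big\{2n,\ N+\frac{Cn}{\log n}\Big\}.$$

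*The same bounds hold if only strongly monotone games satisfying Assumption 1.1 are admitted. In particular, $\tau^*=(1+o(1))N$ if $N\to\infty$ and $n=o(N\log N)$.*

A central solver that reads all of $F$ needs $O(n/\log n)$ evaluations per doubling [2], and Theorem 5.2 shows that this is the right order. For scalar players, uncoupling therefore costs a factor of order $\log N$.

The constant $1$ in front of $N$ is the main difficulty. Even if players could talk to those whom they influence, a difference Newton step would take about $n$ rounds to measure the Jacobian and up to $N$ more to spread the results. We show that slow communication forces the interaction graph to have a small separator. It then suffices to remeasure about $n^{3/4}$ directions of the Jacobian, and these directions can be found by short-range exchanges.

Section 2 presents the trust region method, and Section 3 proves its convergence and the bound $2n$. Section 4 builds on it to obtain the bound $N+Cn/\log n$. Section 5 proves the lower bounds, and Section 6 discusses limitations.

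## 2 A Trust Region Algorithm without Communication

Let $x$ be the $k$-th iterate and put $\alpha_k=k^{-1/2}$. In $2n$ rounds the players generate

$$g^0=F(x),\qquad g^{j+1}=k\big[F(x+g^j/k)-F(x)\big],\quad j=0,\dots,2n-2. \tag{2.1}$$

This is uncoupled, because player $v$ plays $x_v+g_v^j/k$ and obtains $g_v^{j+1}$ from its reading. Each player then solves its own trust region subproblem

$$\min_{c\in\mathbb R^n}\ \sum_{j=0}^{n-1}\Big\|g_v^j-\sum_{i=1}^nc_i\,g_v^{i+j}\Big\|^2\qquad\text{s. t.}\quad\|c\|\le\sqrt k. \tag{2.2}$$

With the solution $c$ of least norm, it forms the trial step

$$d_v=-\sum_{i=1}^nc_i\,g_v^{i-1}. \tag{2.3}$$

Different players may obtain very different vectors $c$. Nevertheless, we shall see that $d$ is nearly the Newton step of the whole game.

Recovering a solution from the linear recurrence satisfied by one component is an old idea. It underlies the Shanks transformation and the $\varepsilon$-algorithm [15], Wiedemann's method [19], and finite-time consensus [16]. Gekeler [6] studied the quadratic convergence of such extrapolation, and regularized coefficients are used for vector extrapolation in [14]. In (2.2), the bound on $c$ removes any need to assume that a player's Hankel matrix is nonsingular.

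No player can evaluate a common merit function, so the radii follow a schedule:

$$\Delta_{v,k}=\alpha_k\|d_v\|+k^{-2},\qquad \lambda_v=\min\{1,\Delta_{v,k}/\|d_v\|\},\qquad s_v=\lambda_vd_v, \tag{2.4}$$

with $\lambda_v=1$ if $d_v=0$. The first term of $\Delta_{v,k}$ follows [20], where the radius is a local norm multiplied by a factor that decreases too slowly to be summable. The second term eventually admits full steps.

**Algorithm 2.1.** *(An Uncoupled Trust Region Algorithm)*

**Step 1** Given $x^{(1)}$, set $k:=1$.

**Step 2** If $k=2^j$ for an integer $j$, each player replaces $x_v^{(k)}$ by its projection on the ball of radius $j$ about $x_v^{(1)}$.

**Step 3** Play the rounds (2.1) with $x=x^{(k)}$. Each player computes $s_v$ from (2.2)–(2.4). Put $\bar x^{(k)}=x^{(k)}+s$.

**Step 4** Set $x^{(k+1)}=\bar x^{(k)}$ and $k:=k+1$. Go to Step 2.

Step 2 is a form of the expanding truncations used in stochastic approximation [4]. It replaces an assumption that the iterates are bounded.

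## 3 Convergence Properties

Only Assumption 1.1 is needed in this section.

**Lemma 3.1.** *If $\sqrt k\ge(1+L)^n$, then*

$$d=-J(x)^{-1}F(x)+O(\alpha_k\|F(x)\|^2),$$

*where the constant depends only on $n$ and $L$.*

*Proof.* Write $J=J(x)$ and $g=F(x)$. We have $\|g^{j+1}\|\le L\|g^j\|$ and $\|g^{j+1}-Jg^j\|\le L\|g^j\|^2/(2k)$. Hence

$$g^j=J^jg+O(\|g\|^2/k),\qquad 0\le j\le2n-1. \tag{3.1}$$

Define $a\in\mathbb R^n$ by $\det(I-zJ^{-1})=1-\sum_{i=1}^na_iz^i$. Then $\|a\|\le(1+L)^n$, so $a$ is feasible in (2.2). The Cayley–Hamilton theorem gives $\sum_ia_iJ^i=I$. For any $c$, put

$$y(c)=J^{-1}g-\sum_{i=1}^nc_iJ^{i-1}g .$$

For feasible $c$, (3.1) shows that the $j$-th residual in (2.2) is

$$(J^{j+1}y(c))_v+O(\alpha_k\|g\|^2).$$

Since $y(a)=0$, the solution $c$ of player $v$ satisfies $(J^iy(c))_v=O(\alpha_k\|g\|^2)$ for $i=1,\dots,n$. The $a_i$ are scalars, so

$$y(c)_v=\sum_{i=1}^na_i\,(J^iy(c))_v=O(\alpha_k\|g\|^2).$$

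Finally, (2.3) and (3.1) give $d_v=-(J^{-1}g)_v+y(c)_v+O(\alpha_k\|g\|^2)$. □

The next lemma allows a perturbation that will be used in Section 4. Let $|z|=\max_v\|z_v\|$.

**Lemma 3.2.** *Suppose that Step 4 chooses any $x^{(k+1)}$ with $|x^{(k+1)}-\bar x^{(k)}|\le k^{-2}$. Then Step 2 changes the iterate only finitely often, and for large $k$*

$$x^{(k)}-x^*=O(k^{-3/2}),\qquad |\bar x^{(k)}-x^*|\le(1-\alpha_k/2)\,|x^{(k)}-x^*|. \tag{3.2}$$

*Proof.* By (2.4), $\lambda_v\in[\alpha_k,1]$ and $\|s_v-\alpha_kd_v\|\le k^{-2}$. Let $r_k=\|F(x^{(k)})\|$. If $k$ is large and $\alpha_kr_k\le1$, Lemma 3.1 gives $d=O(r_k)$. Taylor's theorem then shows that, before any projection of $x^{(k+1)}$,

$$r_{k+1}\le(1-\alpha_k)r_k+C\alpha_k^2r_k^2+Ck^{-2}$$

for a constant $C\ge1$.

Take $j$ large and put $\alpha=2^{-j/2}$. For $2^j\le k<2^{j+1}$ we have $\alpha/2\le\alpha_k\le\alpha$. Hence $r_{k+1}\le(1-\alpha/4)r_k+C\alpha^4$ as long as $C\alpha r_k\le1/2$. Step 2 ensures that $r_{2^j}=O(j)$. By induction, the condition $C\alpha r_k\le1/2$ persists, and

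$$r_k\le(1-\alpha/4)^{k-2^j}r_{2^j}+4C\alpha^3,\qquad 2^j\le k\le2^{j+1}, \tag{3.3}$$

where the last iterate is taken before its projection. At $k=2^{j+1}$ the right side is $O(\alpha^3)$. That iterate is therefore close to $x^*$, and Step 2 leaves it unchanged. Applying (3.3) to the next value of $j$ proves the first statement in (3.2).

With $e=x^{(k)}-x^*$, Lemma 3.1 now gives $d=-e+O(|e|^2)$. For large $k$ it follows that

$$\|e_v+s_v\|\le(1-\lambda_v)|e|+\lambda_v|e|/2\le(1-\alpha_k/2)|e|.\qquad\square$$

**Theorem 3.1.** *Under Assumption 1.1, Algorithm 2.1 converges to $x^*$ from every starting point, and*

$$\|x^{(k+1)}-x^*\|=O(\|x^{(k)}-x^*\|^2).$$

*Its order is at least $2^{1/(2n)}$.*

*Proof.* By (3.2), the error decreases faster than every power of $k$. Thus $|d|\le k^{-2}$ for large $k$, so $s=d$, and Lemma 3.1 gives the quadratic estimate. Iteration $k$ takes $2n$ rounds, and all the points played in it are within $O(\|x^{(k)}-x^*\|)$ of $x^*$. □

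## 4 An Algorithm of Asymptotically Optimal Order

We now insert a local procedure between Steps 3 and 4 of Algorithm 2.1. It starts from $\bar x=\bar x^{(k)}$ and returns a point $y$.

Up to the end of Lemma 4.4 we assume only that $F$ has a Lipschitz Jacobian near a zero $x^*$, that Assumption 1.2 holds, and that $\bar x^{(k)}=x^*+O(k^{-3/2})$. All statements about the procedure are for large $k$. For small $k$, any operation that is undefined returns zero. Constants in error estimates may depend on $n$, the game and the run, but not on $k$. Constants in counts of rounds are absolute.

Player 1 can append dummy variables with $F_j(x)=x_j$, so we may suppose that $n$ exceeds any given absolute constant. Put

$$\ell=\lceil n^{3/4}\rceil,\qquad b=\lceil3n^{1/4}\ln n\rceil,\qquad K=\lfloor\tfrac18\log_2n\rfloor,\qquad m=2^K,\qquad \delta=\frac{bn}{\ell^2}+\frac2n .$$

We suppose that $K\ge1$ and $\delta\le1/2$. A *seed* consists of an integer $q\in\{1,\dots,n^4\}$, players $o_1,\dots,o_b$, and radii $r_1,\dots,r_b\in\{\ell+1,\dots,2\ell\}$. Let $\Omega$ be the set of all seeds, and put

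$$p=m^{\lceil(1-\delta)|\Omega|\rceil},\qquad \epsilon_k=\exp(-p^k),\qquad h=\epsilon_k^p .$$

The procedure runs one *phase* for each seed, in a fixed order. Most phases raise the error to the power $m$, and the others increase it by at most a constant factor.

The *interaction graph* has an arc $v'\to v$ if $v'\ne v$ and $J^*_{vv'}\ne0$. The players do not know it in advance, and it need not be connected. Let $\operatorname{dist}$ denote directed distance. The *ancestors* of $v$ form the set $A(v)=\{v':\operatorname{dist}(v',v)<\infty\}$, which contains $v$. The rows of $J^*$ indexed by $A(v)$ vanish outside the columns indexed by $A(v)$.

A phase has two kinds of rounds. In an *evaluation round*, each component of the reading is rounded to the nearest multiple of $h^2$ in $[-1,1]$. We write $\tilde F$ for the result. In a *message round*, each player sends either a stop sign or the table of all rounded readings of the current phase that it knows. These messages can be numbered $0,\dots,M$, where $M=M(k)$ is known in advance.

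It is well known that players can encode information in the low-order digits of their strategies [5]. Here all players must send at once, and a receiver sees only an unknown nonlinear function of their signals. Put

$$\beta=2M+1,\qquad \gamma=\epsilon_kM^{-2}\beta^{-n^5}.$$

The procedure begins by playing $\bar x$ and $\bar x+\gamma\mathbf e_j$ for $j=1,\dots,n$, where $\mathbf e_j$ is a coordinate vector. The owner of row $i$ records the unrounded quotients

$$H_{ij}=[F_i(\bar x+\gamma\mathbf e_j)-F_i(\bar x)]/\gamma .$$

Since $H=J^*+O(k^{-3/2})$, we have $|H_{ij}|>1/k$ exactly when $J^*_{ij}\ne0$.

In a message round, variable $j$ is played at $\bar x_j+\gamma\beta^{-qj}a_j$, where $a_j$ is the message of its owner. If $x$ is the resulting point, the owner of row $i$ chooses $a'\in\{0,\dots,M\}^n$ to minimize

$$\Big|\frac{F_i(x)-F_i(\bar x)}\gamma-\sum_jH_{ij}\beta^{-qj}a_j'\Big|. \tag{4.1}$$

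It retains the $a'_j$ for which $|H_{ij}|>1/k$. Call a player *clear* for $q$ if, in each of its rows $i$, any two nonzero terms of the list $|H_{ij}|\beta^{-qj}$, $j=1,\dots,n$, differ by a factor of at least $\beta$. Each player can test this itself.

**Lemma 4.1.** *All players are clear, except for at most $n^3$ values of $q$. In a message round, a clear player $v$ correctly receives the message of every $v'$ with $v'\to v$.*

*Proof.* Two nonzero entries $H_{ij}$ and $H_{ij'}$ violate the condition only if

$$\big|\log_\beta|H_{ij}/H_{ij'}|-q(j-j')\big|<1.$$

This holds for at most two integers $q$. There are $n$ rows and fewer than $n^2/2$ pairs of columns, which proves the first statement.

By Taylor's theorem, (4.1) is $O(\gamma M^2)$ at $a'=a$. The minimizer therefore satisfies

$$\sum_jH_{ij}\beta^{-qj}(a_j'-a_j)=O(\epsilon_k\beta^{-n^5}). \tag{4.2}$$

Suppose that $a_j'\ne a_j$ for some $j$ with $J^*_{ij}\ne0$. Let $\theta$ be the largest $|H_{il}|\beta^{-ql}$ with $a_l'\ne a_l$. Then $\theta\ge\frac12|J^*_{ij}|\beta^{-n^5}$. For a clear player, the left side of (4.2) has modulus at least

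$$\theta-M\theta(\beta^{-1}+\beta^{-2}+\cdots)=\theta/2.$$

This is impossible for large $k$. □

A seed also determines a partition of the players:

$$S=\{v:\operatorname{dist}(o_i,v)=r_i\text{ for some }i\},\qquad R=\{1,\dots,N\}\setminus S.$$

Whether $v\in S$ depends only on the graph restricted to $A(v)$. This matters because a player hears only from its ancestors. The following lemma combines the sampling of long paths [18] with cuts along distance layers [9].

**Lemma 4.2.** *For all but a fraction $\delta$ of the seeds, the following statements hold.*

1. *All players are clear.*
2. *The players in $S$ own at most $\ell$ variables.*
3. *If a directed path from $v'$ to $v$ lies in $R$, then $\operatorname{dist}(v',v)\le3\ell$.*

*Proof.* Choose the seed uniformly at random. The first statement fails with probability at most $1/n$. Each player belongs to $S$ with probability at most $b/\ell$. By Markov's inequality, the second statement fails with probability at most $bn/\ell^2$.

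For each ordered pair at distance $\ell$, fix a shortest path. The probability that one of these paths contains no $o_i$ is at most $n^2e^{-b\ell/n}\le1/n$. Suppose that each contains some $o_i$, and consider any path from $v'$ to $v$ with $\operatorname{dist}(v',v)>3\ell$.

Distance from a fixed vertex increases by at most one along an arc. Hence our path contains a vertex $v''$ with $\operatorname{dist}(v',v'')=\ell$. Take $o_i$ on the fixed shortest path from $v'$ to $v''$. Then

$$\operatorname{dist}(o_i,v'')\le\ell,\qquad \operatorname{dist}(o_i,v)\ge\operatorname{dist}(v',v)-\ell>2\ell .$$

Between $v''$ and $v$, our path therefore has a vertex at distance $r_i$ from $o_i$. That vertex is in $S$. □

We call a seed *good* if the three statements hold. A phase updates the current point $x$ as follows.

**Algorithm 4.1.** *(One Phase)*

**Step 1** Evaluate $\tilde F$ at $x$ and at $x+h\mathbf e_j$, $j=1,\dots,n$. Form the matrix of difference quotients, and set to zero its entries of modulus at most $1/k$. Call the result $B$.

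Play $N$ message rounds, in which players that are not clear send the stop sign, and every recipient passes it on. These players keep $x_v$ unchanged in the remaining evaluation rounds of the phase. The others are *active*. Define the block matrix $P$ by

$$P_{vv'}=\begin{cases}(B_{RR}^{-1})_{vv'},& v\text{ active},\ \ v,v'\in R,\ \ \operatorname{dist}(v',v)\le3\ell,\\0,&\text{otherwise.}\end{cases}$$

**Step 2** Set $w:=x$. Let $Z$ be the $n\times\ell$ matrix whose row $j$ is $(1,j,\dots,j^{\ell-1})$ if variable $j$ belongs to an active player in $S$, and is zero otherwise.

**Step 3** Do the following $m$ times. In $\ell+1$ evaluation rounds, obtain $f=\tilde F(w)$ and the matrix $Y$ with columns $[\tilde F(w+hz_i)-f]/h$, where $z_i$ are the columns of $Z$. Play $3\ell$ message rounds. Set

$$w:=w-Pf,\qquad Z:=Z-PY. \tag{4.3}$$

**Step 4** Obtain $f$ and $Y$ once more, and play $N$ message rounds. Each active player $v$ puts $A=A(v)$ and defines a linear map $W$ on vectors indexed by $A$ by $Wz=(Z_{S\cap A})^+z_{S\cap A}$. Here $+$ denotes the pseudoinverse, and $W=0$ if $S\cap A$ is empty. The player sets

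$$\hat B=B_{AA}+(Y_A-B_{AA}Z_A)W,\qquad x_v:=w_v-(\hat B^{-1}f_A)_v. \tag{4.4}$$

**Step 5** Go to Step 2, until Steps 2–4 have been performed $K$ times.

Step 3 eliminates the variables in $R$, as in a Schur complement method. Formula (4.4) is a secant update in the remaining directions.

**Lemma 4.3.** *Suppose that a phase starts with $x-x^*=O(\eta)$, where $h\le\eta=O(k^{-3/2})$. Then every active player has the data that it needs, and all evaluation points and the final point are $x^*+O(\eta)$. If the seed is good, the final point is $x^*+O(\eta^m+h)$.*

*Proof.* The difference quotients equal $J^*+O(\eta)$, and $\eta=o(1/k)$. Thus $B=J^*+O(\eta)$, and $B$ has the same zero entries as $J^*$. By Assumption 1.2, $P=O(1)$.

By Lemma 4.1, a player is active exactly when all its ancestors are clear. The ancestors of an active player $v$ are active too. In Step 1, $v$ learns their rows of $B$, and hence $A=A(v)$, the graph on $A$, and $S\cap A$. Since $B_{RR}$ is block triangular with respect to $R\cap A$, player $v$ can compute its rows of $P$ from $B_{R\cap A,R\cap A}$. The $3\ell$ message rounds supply the readings needed for its part of (4.3). After the message rounds of Step 4, it knows all rounded readings of its ancestors in this phase. It can then reproduce their computations, so it knows $Z_A$, $Y_A$ and $f_A$.

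Consider one pass through Steps 2–4, starting with $x-x^*=O(\zeta)$, where $h\le\zeta=O(\eta)$. Put $e=w-x^*$. As $m$ does not depend on $k$, induction gives, at every measurement,

$$e=O(\zeta),\quad Z=O(1),\quad f=J^*e+O(\zeta^2),\quad Y=J^*Z+O(\zeta). \tag{4.5}$$

The rows $Z_S$ do not change in Step 3. Hence $W$ ranges over a finite set and is bounded. Since $(J^*Z)_A=J^*_{AA}Z_A$, we obtain

$$\hat B-J^*_{AA}=(B_{AA}-J^*_{AA})(I-Z_AW)+O(\zeta).$$

In particular, $\hat B^{-1}=O(1)$. Put $e'=(I-Z_AW)e_A$. The new error of an active player $v$ is the $v$-th block of

$$e_A-\hat B^{-1}f_A=\hat B^{-1}(\hat B-J^*_{AA})e_A+O(\zeta^2)=O(\eta\|e'\|+\zeta^2). \tag{4.6}$$

This is $O(\zeta)$, and inactive players do not move. The assertion for an arbitrary seed follows.

Now let the seed be good. The matrix $B_{RR}^{-1}$ is a polynomial in $B_{RR}$. Its block $(v,v')$ therefore vanishes unless there is a path from $v'$ to $v$ in $R$. By statement 3 of Lemma 4.2, $P_{RR}=B_{RR}^{-1}$.

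Consequently, (4.3) multiplies both $(J^*e)_R$ and $(J^*Z)_R$ by $I-J^*_{RR}B_{RR}^{-1}=O(\eta)$. By (4.5), the additive errors are $O(\zeta^2)$ and $O(\zeta)$ respectively. After $m$ repetitions,

$$(J^*e)_R=O(\eta^m\zeta+\zeta^2),\qquad (J^*Z)_R=O(\eta^m+\zeta).$$

The Vandermonde matrix $Z_{S\cap A}$ has at most $\ell$ rows, so it has full row rank. Hence $e'_{S\cap A}=0$. With $R'=R\cap A$, it follows that

$$J^*_{R'R'}\,e'_{R'}=(J^*e)_{R'}-(J^*Z)_{R'}We_A=O(\eta^m\zeta+\zeta^2).$$

Assumption 1.2 gives the same bound for $e'$. By (4.6), the error after the pass is $O(\eta^m\zeta+\zeta^2)$. Since $m=2^K$, induction shows that the error after $i\le K$ passes is $O(\eta^{2^i}+h)$. □

The procedure starts its first phase at $x=\bar x$ and returns the point $y$ reached after its last phase.

**Lemma 4.4.** *Let $\epsilon=\max\{\|\bar x-x^*\|,\epsilon_k\}$. Every point played by the procedure is $x^*+O(\epsilon)$, and $y=x^*+O(\epsilon^p)$.*

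*Proof.* The number of phases does not depend on $k$. By Lemma 4.3, the error is $O(\epsilon^{m^i}+h)$ once $i$ phases with good seeds have been completed. There are at least $\lceil(1-\delta)|\Omega|\rceil$ good seeds, and $h\le\epsilon^p$. The first $n+1$ points and the points of all message rounds are within $O(\epsilon_k)$ of $\bar x$. □

**Theorem 4.1.** *Replace the assignment to $x^{(k+1)}$ in Algorithm 2.1 by the following rule. The players run the procedure from $\bar x^{(k)}$. Each then moves from $\bar x_v^{(k)}$ towards $y_v$, stopping at $y_v$ or after a distance $k^{-2}$, whichever comes first.*

*Under Assumptions 1.1 and 1.2, this uncoupled method converges from every starting point, with order at least $2^{1/\tau}$, where $\tau=N+O(n/\log n)$.*

*Proof.* Lemma 3.2 applies, and so Lemma 4.4 applies for large $k$. Put $E_k=\max\{|x^{(k)}-x^*|,\epsilon_k\}$. By convexity of the norm,

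$$\|x_v^{(k+1)}-x_v^*\|\le\|\bar x_v^{(k)}-x_v^*\|+O(E_k^p).$$

We have $p\ge2$, $E_k=o(\alpha_k)$ and $\epsilon_{k+1}=\epsilon_k^p$. Thus (3.2) gives $E_{k+1}\le(1-\alpha_k/4)E_k$ for large $k$, and hence $E_k=o(k^{-2})$. It follows that eventually $x^{(k+1)}=y$ and $E_{k+1}=O(E_k^p)$. Therefore $\log(1/E_k)\ge cp^k$ for some $c>0$ and all large $k$. All points played in iteration $k$ are $x^*+O(E_k)$.

A phase takes

$$T=n+1+N+K\big[(m+1)(\ell+1)+3m\ell+N\big]$$

rounds, and an iteration takes $3n+1+|\Omega|T$ rounds. The order is therefore at least $2^{1/\tau}$, where

$$\tau=\frac{3n+1+|\Omega|T}{\log_2p}\le\frac{3n+1+T}{(1-\delta)K}=N+O(n/\log n).$$

The last step uses $m\ell=O(n^{7/8})$ and $\delta=O(n^{-1/4}\log n)$. □

The same bound holds with polyhedral constraints, and strict complementarity is not required.

**Corollary 4.1.** *Let $F$ be strongly monotone and satisfy Assumption 1.1. Suppose that each player is restricted to a nonempty polyhedron $X_v$ that it knows. There is an uncoupled method that plays only feasible points and converges to the equilibrium from every feasible start, with order at least $2^{1/\tau}$, where $\tau=N+O(n/\log n)$.*

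*Proof.* Let $x^*$ now denote the constrained equilibrium, and let $\Pi$ be the projection on $X_1\times\dots\times X_N$. In the method of Theorem 4.1, replace Steps 2 and 3 by

$$\bar x^{(k)}=\Pi\big(x^{(k)}-\alpha_kF(x^{(k)})\big),$$

and replace $y$ by $\Pi y$. Strong monotonicity gives $\|\bar x^{(k)}-x^*\|\le(1-c\alpha_k)\|x^{(k)}-x^*\|$ for some $c>0$ and large $k$. The subsequent move has length $O(k^{-2})$, so induction gives $x^{(k)}-x^*=O(k^{-3/2})$.

For large $k$, the inequalities with slack at most $1/k$ at $\bar x_v^{(k)}$ are therefore exactly those active at $x_v^*$. Let $\pi_v$ be the orthogonal projection on the affine set where they hold with equality, and let $D$ be the linear part of $\pi=(\pi_1,\dots,\pi_N)$. The players apply the procedure to

$$\Phi(z)=DF(\pi z)+z-\pi z .$$

To read $\Phi(z)$ they play $\Pi\pi z$, which equals $\pi z$ near $x^*$. We have $\Phi(x^*)=0$. The Jacobian $DJ(\pi z)D+I-D$ is Lipschitz and positive definite, so Lemma 4.4 applies. The proof of Theorem 4.1 now goes through with the Euclidean norm in place of $|\cdot|$ and with $c/2$ in place of $1/4$. □

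## 5 Lower Bounds

Propagation delay is a standard source of lower bounds for distributed methods [13], and $\log\log(1/\varepsilon)$ lower bounds are known for second-order methods [1]. Our first construction makes every doubling of the digits pay a delay of $N$ rounds.

Throughout this section, $\psi$ is a smooth function on $\mathbb R$ that equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$. The constant $\gamma\in(0,\frac1{12}]$ is sufficiently small, depending only on $n$ and $\psi$.

We allow the players more information than before. After each round, player $v$ learns $u_v$ as a function of its own variables, with the other variables fixed as played. In addition, a coordinator who knows the game broadcasts a fixed number $\kappa$ of bits. This model includes the algorithm of [20], whose merit function affects the players only through binary tests, provided that each player builds its model Hessian from its own information.

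**Theorem 5.1.** *For every deterministic method in this larger model and every starting point, there are a strongly monotone game satisfying Assumption 1.1 and a constant $C$ such that*

$$\|x(t)-x^*\|\ge\exp(-C\,2^{t/N})\qquad\text{for all }t\ge0. \tag{5.1}$$

*Proof.* We may take $n_v=1$, since further variables can be given separate quadratic costs. Consider the games

$$u_1=\tfrac12\big(x_1-2^{N-1}\phi(x_N)\big)^2,\qquad u_v=\tfrac12\big(x_v-\tfrac12x_{v-1}\big)^2\quad(v\ge2).$$

If $\phi'$ is Lipschitz and $|\phi'|\le2^{-N}$, then $\|J-I\|\le1/2$. The game is then strongly monotone and satisfies Assumption 1.1, and $x_N^*$ is the fixed point of $\phi$.

Write $s(t)=x_N(t)$, and fix the stream of broadcast bits. By induction on $t$, the action $x_v(t)$ is determined by the values $\phi(s(t'))$ with $t'\le t-v$. In particular,

$$s(t)\text{ is determined by the values }\phi(s(t')),\quad t'\le t-N. \tag{5.2}$$

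We construct functions $\phi_j$ and nested intervals $I_j=[\sigma_j-r_j,\sigma_j+r_j]$ with the following property:

$(*)$ For each bit stream, all functions that agree with $\phi_j$ outside $I_j$ produce the same $s(t)$ for $t<(j+1)N$.

By (5.2), this holds for $\phi_0=0$ and $I_0=[-1,1]$.

Given $\phi_j$ and $I_j$, let $\Sigma_j$ be the set of the values $s(t)$ in $(*)$, over all bit streams. It has at most $\nu_j=(j+1)N2^{\kappa(j+1)N}$ elements. The interval $[\sigma_j-\gamma r_j^2,\sigma_j+\gamma r_j^2]$ contains $2^{j+2}\nu_j$ equally spaced disjoint closed intervals of radius

$$r_{j+1}=\frac{\gamma r_j^2}{2^{j+3}\nu_j}.$$

Let $I_{j+1}$ be one of them that misses $\Sigma_j$. It lies in the middle half of $I_j$. Put

$$\phi_{j+1}(s)=\phi_j(s)+(\sigma_{j+1}-\sigma_j)\,\psi\big((s-\sigma_j)/r_j\big). \tag{5.3}$$

A function that agrees with $\phi_{j+1}$ outside $I_{j+1}$ also agrees with $\phi_j$ outside $I_j$. It therefore produces the actions in $(*)$. These lie outside $I_{j+1}$, so its values at them are those of $\phi_{j+1}$. Now (5.2) proves $(*)$ for $j+1$.

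The last term of (5.3) has first derivative $O(\gamma r_j)$ and second derivative $O(\gamma)$. Both vanish outside $I_j\setminus I_{j+1}$, and these sets are disjoint. Hence $\phi_j$ converges in $C^1$ to a function $\phi$ with Lipschitz derivative, and $|\phi'|\le2^{-N}$ if $\gamma$ is small. Since $\phi_j=\sigma_j$ on $I_j$, the fixed point of $\phi$ is $s^*=\lim\sigma_j$.

For $t<(j+1)N$, the action $s(t)$ lies outside $I_{j+1}$, whatever bits are broadcast. The point $s^*$ lies in the middle half of $I_{j+1}$. Thus $|s(t)-s^*|\ge r_{j+1}/2$. Finally,

$$\log(1/r_{j+1})=2\log(1/r_j)+O(j+1),$$

so $\log(1/r_j)=O(2^j)$. This proves (5.1). □

Randomization does not remove this bound. Choose each $I_{j+1}$ uniformly among the candidate intervals. The law of $\phi$ then does not depend on the method. For any deterministic method, all choices miss the sets $\Sigma_j$ with probability at least $1-\sum_j2^{-j-2}=1/2$. By Fubini's theorem, every randomized method has a game in which (5.1) holds with probability at least $1/2$.

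The term $n/\log n$ is also necessary, even for a central solver. To show this we apply the resisting oracle of Nemirovski and Yudin [10] at a sequence of scales.

**Theorem 5.2.** *Let $\mu=\lfloor n/2\rfloor$. For every deterministic method that reads the whole vector $F(x(t))$ in each round, and every starting point, there is a strongly monotone game satisfying Assumption 1.1 in which the order is at most $(\mu+1)^{1/\mu}$.*

*Proof.* All players will have the same function $U$. We construct smooth functions $U_j$ with $\frac12I\preceq\nabla^2U_j\preceq\frac32I$, and closed balls $D_j$ with centres $\sigma_j$ and radii $r_j\le1$. On $D_j$, the function $U_j$ is a quadratic with minimizer $\sigma_j$ and Hessian $H_j$. The first $j\mu$ points played against $U_j$ lie outside $D_j$. We start with $U_0=\frac12\|x\|^2$ and the unit ball.

For $H_j$-orthonormal vectors $p_1,\dots,p_\mu$, write $\xi=(x-\sigma_j)/r_j$ and $\xi_i=p_i^TH_j\xi$, and put

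$$U_{j+1}(x)=U_j(x)+\gamma r_j^3\,\psi(\|\xi\|)\Big(\xi_1+\sum_{i=1}^{\mu-1}\xi_i\xi_{i+1}\Big). \tag{5.4}$$

The first $j\mu$ readings are unchanged. After the $i$-th of the next $\mu$ points has been chosen, take $p_i$ to be $H_j$-orthogonal to $p_1,\dots,p_{i-1}$ and to the vectors $\xi$ of these $i$ points. This is possible because $2i-1<n$. At the $i$-th point we then have $\xi_l=0$ for all $l\ge i$. The gradient of (5.4) there depends only on $p_1,\dots,p_i$, so the construction is consistent.

On $\|\xi\|\le1/2$, the function $U_{j+1}$ is quadratic. Put $\theta=\gamma r_j$. At the minimizer $\sigma_{j+1}$ of this quadratic, $\xi=\sum_ic_ip_i$, where

$$(I+\theta Q)c=-\theta\mathbf e_1$$

and $Q$ is the adjacency matrix of a path with $\mu$ vertices. Hence $\|\xi\|\le3\theta\le1/4$. The matrix $I+\theta Q$ is positive definite with unit diagonal, so its determinant is at most $1$. By Cramer's rule,

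$$|c_\mu|=\theta^\mu/\det(I+\theta Q)\ge\theta^\mu .$$

All $\mu$ new points have $\xi_\mu=0$. The ball $D_{j+1}$ with radius $r_{j+1}=r_j\theta^\mu/2$ therefore misses them, and it lies in $\|\xi\|\le1/2$.

The last term of (5.4) has second derivatives $O(\gamma r_j)$. Since $\sum_j r_j\le2$, the Hessian bounds persist if $\gamma$ is small. Its third derivatives are $O(\gamma)$ and vanish outside $D_j\setminus D_{j+1}$. Thus $U=\lim U_j$ is strongly convex with a bounded Lipschitz Hessian, and its minimizer is $x^*=\lim\sigma_j$.

As $U=U_j$ outside $D_j$, the first $j\mu$ points played against $U$ are at distance at least $r_j/2$ from $x^*$. The result follows from $\log(1/r_j)=O((\mu+1)^j)$. □

Since $\mu+1\le n$, Theorems 3.1, 4.1, 5.1 and 5.2 together prove Theorem 1.1.

## 6 Discussion

For scalar players, Algorithm 2.1 is within a factor of two of the best possible number of rounds per doubling, and the method of Section 4 removes this factor as $N\to\infty$. Both results are asymptotic in the accuracy and assume exact observations. The constants in Lemma 3.1 may grow exponentially with $n$. The method of Section 4 has very long iterations and needs very high precision, so it settles a question of complexity and is not proposed for computation. Unlike the method of [20], neither method requires a player's step to reduce its own function.

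Two questions remain open. The first is the leading constant when $N=O(n/\log n)$, where Theorem 1.1 gives only the order of magnitude. The second concerns Assumption 1.2, which was used to eliminate the variables in $R$. Without it, Theorems 3.1 and 5.1 place the optimal number of rounds per doubling for $N$ scalar players between $N$ and $2N$, and we do not know its asymptotic value.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019) 327–360.

[2] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* 10 (1973) 327–344.

[3] L.F. Bueno, G. Haeser and O. Kolossoski, A Jacobi-type Newton method for Nash equilibrium problems with descent guarantees, arXiv:2209.11571.

[4] H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer, 2002.

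[5] C. Daskalakis, A. Deckelbaum and A. Kim, Near-optimal no-regret algorithms for zero-sum games, *Games Econom. Behav.* 92 (2015) 327–348.

[6] E. Gekeler, On the solution of systems of equations by the epsilon algorithm of Wynn, *Math. Comp.* 26 (1972) 427–436.

[7] S. Hart and A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, *Amer. Econ. Rev.* 93 (2003) 1830–1836.

[8] P. Latafat, T. Tatarenko and A. Bemporad, Correcting best responses: Decision-dependent proximal point methods for monotone games, arXiv:2612.21003.

[9] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM* 46 (1999) 787–832.

[10] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

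[12] J.B. Rosen, Existence and uniqueness of equilibrium points for concave N-person games, *Econometrica* 33 (1965) 520–534.

[13] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee and L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, *Proc. ICML* (2017) 3027–3036.

[14] D. Scieur, A. d'Aspremont and F. Bach, Regularized nonlinear acceleration, *Math. Program.* 179 (2020) 47–83.

[15] D.A. Smith, W.F. Ford and A. Sidi, Extrapolation methods for vector sequences, *SIAM Rev.* 29 (1987) 199–233.

[16] S. Sundaram and C.N. Hadjicostis, Finite-time distributed consensus in graphs with time-invariant topologies, *Proc. American Control Conference* (2007) 711–716.

[17] S.A. Toonsi and J.S. Shamma, Higher-order uncoupled learning dynamics and Nash equilibrium, arXiv:2506.10874.

[18] J.D. Ullman and M. Yannakakis, High-probability parallel transitive-closure algorithms, *SIAM J. Comput.* 20 (1991) 100–125.

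[19] D.H. Wiedemann, Solving sparse linear equations over finite fields, *IEEE Trans. Inform. Theory* 32 (1986) 54–62.

[20] Y. Yuan, A trust region algorithm for Nash equilibrium problems, *Pacific J. Optim.* 7 (2011) 125–138.

[21] J. Zhang, K. You and T. Başar, Distributed adaptive Newton methods with global superlinear convergence, arXiv:2002.07378.
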